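# Rank-Based Inference for Incomplete Multivariate Data: Sharp Error Bounds under Vanishing Eigenvalues and Growing Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Questionnaire studies often record many strongly correlated ordinal items, with some responses missing. Cui and Harrar proved that the vector of estimated Wilcoxon–Mann–Whitney effects for such data is asymptotically normal. They require a fixed dimension, comparable sample sizes, and covariance eigenvalues bounded away from zero. We remove all three requirements. For any missing pattern and any $r$ linear combinations of the effects, we define an effective sample size $N$. The error of the normal approximation over convex sets is at most $Cr/\sqrt N$. The error of the chi-square approximation to the Wald-type statistic is at most $C(N^{-1/2}+r^{3/2}/N)$. Here $C$ is an absolute constant, and both orders are optimal in the worst case. In particular, for $n$ complete pairs in dimension $d$, the eigenvalue condition can be weakened to $n\lambda_{\min}/d^2\to\infty$, and no further. The bounds extend to clustered data and factorial designs.

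*Keywords:* Berry–Esseen bound; Growing dimension; Missing data; Nonparametric effect size; Wald-type statistic

## 1. Introduction

Clinical and behavioural studies routinely measure ordinal outcomes on many items, and the records are seldom complete. Since means have little meaning on such scales, treatments are often compared through Wilcoxon–Mann–Whitney effects. Brunner and Munzel [4] treated one variable in two independent samples, Brunner et al. [5] several variables, and Konietschke et al. [15] incomplete pairs.

Cui and Harrar [10] brought these settings together. Their main result (Theorem 4.2, extended in their Section 6) states that $\sqrt n(\hat p-p)$ is asymptotically $\mathcal N(0,V)$, where $p$ is the vector of the $d$ effects. It rests on three conditions:

- $d$ is fixed;
- every variable is observed in each group on a non-vanishing fraction of the $n$ subjects;
- $\lambda_{\min}(V)\ge\lambda_0>0$.

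Rubarth et al. [20, 21] and Dobler et al. [12] later covered repeated measures, clusters and random missingness, again by limit theorems in fixed dimension.

Error bounds over convex sets are known for more general statistics. For independent sums they were given by Bentkus [2] and Raič [19], and Zhilova [25] recently found the optimal order $d/\sqrt n$ under bounded fourth moments. For nonlinear statistics such as $\hat p$, the bounds of Shao and Zhang [23] and Cai et al. [6] contain terms of order $d^2/\sqrt n$ and $d^{5/4}/\sqrt n$, respectively. Chen [9] and Chakraborty and Das [7] treat $U$-statistics over the smaller classes of rectangles and balls. For quadratic forms with an estimated covariance matrix, the closest results we know concern Hotelling's statistic, which is built from sample means [16, 17, 18]. He et al. [14] found the boundary $n^{2/3}$ for likelihood ratio tests on normal means.

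This paper replaces the theorem of Cui and Harrar by finite-sample bounds of optimal order that need none of its three conditions. Theorem 4.2 carries Zhilova's rate over to the rank estimator, and uses her theorem to do so. Theorem 5.1 treats the Wald-type statistic with the covariance estimator of [10]. It needs a different argument, because it reaches dimensions in which normal approximation over convex sets fails. The total number of variables does not enter either bound, and $V$ may be singular.

Section 2 gives two examples, and Section 3 sets up the model. Sections 4 and 5 contain the results on the estimator and on the tests. Section 6 covers clusters and several groups, and Section 7 concludes. The longer proofs are in the Appendix.

Throughout, $C$ and $c_0$ denote positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean or Frobenius norm. The count function $c(x)$ equals $0,\frac12,1$ for $x<0$, $x=0$, $x>0$.

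## 2. Motivating Examples

Both examples have $n$ i.i.d. complete pairs $(X_{1k},X_{2k})$, so that $\hat p^{(l)}=n^{-2}\sum_{j,k}c(X_{2k}^{(l)}-X_{1j}^{(l)})$.

**Example 2.1 (small individual changes).** Let $d=1$ and divide $[0,1)$ into cells of length $\varepsilon$. Let $X_{1k}$ be uniform, and obtain $X_{2k}$ by shifting $X_{1k}$ cyclically within its cell by $\varepsilon/3$. Both margins are uniform, $p=\frac12$ and $V=2\varepsilon^2/9$.

The linear part of $\hat p-p$ is the mean of the differences $X_{2k}-X_{1k}$. After standardization it is a standardized binomial $(n,2/3)$ variable, whatever $\varepsilon$ is. The remainder has mean $1/(6n)$. Its variance is $O(\varepsilon n^{-2}+n^{-3})$, because the $(j,k)$ and $(k,j)$ counts add to one for subjects in different cells. Hence, if $nV\to v\in(0,\infty)$,
$$\sqrt{n/V}\,(\hat p-p)\ \to\ \mathcal N\big(1/(6\sqrt v),\,1\big).$$
Normality of the linear part is therefore not enough when eigenvalues are small.

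**Example 2.2 (binary items).** Let $\eta_k\in\{-1,0,1\}^d$ be i.i.d. and centered. Put $X_{1k}^{(l)}=1\{\eta_k^{(l)}=-1\}$ and $X_{2k}^{(l)}=1\{\eta_k^{(l)}=1\}$. For binary $x,y$ we have $c(y-x)=(1+y-x)/2$. Hence every effect equals $\frac12$, $\hat p-p=\bar\eta/2$ and $V=\operatorname{Cov}(\eta_1)/4$. This family supplies our lower bounds.

## 3. Statistical Model and Hypothesis

Let $X_1,\dots,X_n$ be the independent records of $n$ subjects. The record $X_k$ contains those values $X_{gk}^{(l)}$ that were observed, for treatments $g=1,2$ and variables $l=1,\dots,d$. The missing pattern is arbitrary and fixed. If data are missing completely at random, we condition on it.

Let $m_g^{(l)}\ge1$ be the number of observations on $(g,l)$, and let $m_l=\min_g m_g^{(l)}$. We assume only that every observed $X_{gk}^{(l)}$ has the normalized distribution function $F_g^{(l)}(x)=E\,c(x-X_{gk}^{(l)})$. The dependence within a record is unrestricted and may vary with $k$.

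For an observed value put $G_{gk}^{(l)}(x)=c(x-X_{gk}^{(l)})$ and $w_{gk}^{(l)}=1/m_g^{(l)}$. For a missing value put $G_{gk}^{(l)}=F_g^{(l)}$ and $w_{gk}^{(l)}=0$. Then
$$EG_{gk}^{(l)}=F_g^{(l)},\qquad \sum_kw_{gk}^{(l)}=1,\qquad 0\le w_{gk}^{(l)}\le 1/m_l.\tag{1}$$

Write $[G,G']=\int G\,dG'$. This bracket is bilinear, and lies in $[0,1]$ for normalized distribution functions. The effects and the contributions of subject $k$ are
$$p^{(l)}=[F_1^{(l)},F_2^{(l)}],\qquad \psi_k^{(l)}=w_{1k}^{(l)}\big([G_{1k}^{(l)},F_2^{(l)}]-p^{(l)}\big)+w_{2k}^{(l)}\big([F_1^{(l)},G_{2k}^{(l)}]-p^{(l)}\big).$$
Put $\Sigma=\sum_k\operatorname{Cov}(\psi_k)$. Then $V=n\Sigma$ is the covariance matrix of [10].

Let $H$ be an $r\times d$ matrix such that $H\Sigma H^\top$ is nonsingular, and put $A=(H\Sigma H^\top)^{-1/2}H$. We consider the hypothesis $H_0:Hp=\frac12H\mathbf 1_d$. The case studied in [10] is $H=I_d$.

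**Definition 3.1.** The *effective sample size* $N$ is the largest number in $(0,\min_lm_l]$ for which some probability vector $(\pi_1,\dots,\pi_d)$ satisfies
$$|Av|^2\le\frac rN\sum_{l=1}^d\pi_lm_l^2v_l^2\qquad\text{for all }v\in\mathbb R^d.\tag{2}$$

**Proposition 3.1.**

(i) If $H=I_d$, then $N\ge\lambda_{\min}\big((m_lm_{l'}\Sigma_{ll'})_{l,l'}\big)$.

(ii) If every row of $H$ has $\ell_1$-norm one, then $N\ge(\min_lm_l)^2\,\lambda_{\min}(HVH^\top)/n$.

*Proof.* For (i) take $\pi_l=1/d$. For (ii) take $\pi_l=r^{-1}\sum_a|H_{al}|$, so that $|Hv|^2\le r\sum_l\pi_lv_l^2$ by Jensen's inequality. It remains to check that neither bound exceeds $\min_lm_l$. This follows from $\Sigma_{ll}\le\frac14\sum_k(w_{1k}^{(l)}+w_{2k}^{(l)})^2\le1/m_l$. ∎

The assumptions of [10] are $n/m_l\le N_0$ and $\lambda_{\min}(V)\ge\lambda_0$. They give $N\ge n\lambda_0/N_0^2$ for $H=I_d$. Part (ii) applies, for instance, to $r$ domain averages of arbitrarily many item effects.

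## 4. Asymptotic Theory

### 4.1 Effect Size Estimator

The estimator of [10] is $\hat p^{(l)}=[\hat F_1^{(l)},\hat F_2^{(l)}]$, where $\hat F_g^{(l)}=\sum_kw_{gk}^{(l)}G_{gk}^{(l)}$. Bilinearity gives
$$\hat p-p=\sum_k\psi_k+R,\qquad R^{(l)}=[\hat F_1^{(l)}-F_1^{(l)},\hat F_2^{(l)}-F_2^{(l)}].\tag{3}$$
Let $W=A(\hat p-p)$ and $S=A\sum_k\psi_k$. Note that $\operatorname{Cov}(S)=I_r$.

**Theorem 4.1.** $E|W-S|^2\le Cr/N$.

*Proof.* See Appendix A.2.

### 4.2 Asymptotic Distribution

For two laws, let $d_{\mathcal C}$ be the supremum of the difference of their probabilities over all convex Borel sets.

**Theorem 4.2.** For every model of Section 3,
$$d_{\mathcal C}\Big(\sqrt n\,H(\hat p-p),\ \mathcal N(0,HVH^\top)\Big)\le\frac{Cr}{\sqrt N}.$$

*Proof.* See Appendix A.2.

This contains the theorem of Cui and Harrar. The next result shows that the joint dependence on sample size, dimension and smallest eigenvalue is exact.

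**Theorem 4.3.** Let $n,d\ge1$ and $0<\lambda\le\frac14$. Taking the supremum over all models with $n$ i.i.d. complete pairs on $d$ variables and $\lambda_{\min}(V)\ge\lambda$, we have
$$c_0\min\Big\{1,\frac d{\sqrt{n\lambda}}\Big\}\le\sup d_{\mathcal C}\big(\sqrt n(\hat p-p),\mathcal N(0,V)\big)\le C\min\Big\{1,\frac d{\sqrt{n\lambda}}\Big\}.$$

*Proof.* Here $N\ge n\lambda$, which gives the upper bound. The lower bound is proved in Appendix A.7.

### 4.3 Estimation of the Covariance Matrix

Define $\hat\psi_k$ like $\psi_k$, with $\hat F_g^{(l)}$ and $\hat p^{(l)}$ in place of $F_g^{(l)}$ and $p^{(l)}$. A positive semidefinite estimator of $\Sigma$ is
$$\hat\Sigma=\sum_k\hat\psi_k\hat\psi_k^\top.\tag{4}$$

The estimator of [10] is a stratified version of (4). Each variable sorts the subjects observed on it into three classes: seen in both groups, in group 1 only, or in group 2 only. Intersecting the classes of $l$ and $l'$ gives nine cells $J$, and
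$$\hat\Sigma_{ll'}=\sum_{J:\,|J|\ge2}\frac{|J|}{|J|-1}\sum_{k\in J}\big(\hat\psi_k^{(l)}-\bar\psi^{(l)}\big)\big(\hat\psi_k^{(l')}-\bar\psi^{(l')}\big).\tag{5}$$
The means $\bar\psi$ of the $\hat\psi_k$ may be taken over the cell or over the class containing it. Unless stated otherwise, $\hat\Sigma$ denotes either (4) or (5), and $\hat V=n\hat\Sigma$.

**Theorem 4.4.** If $r^{3/2}\le N$, then
$$E|A\hat\Sigma A^\top-I_r|^2\le Cr^2/N,\qquad P\big(\|A\hat\Sigma A^\top-I_r\|_{\rm op}>\tfrac12\big)\le Cr/N.$$

*Proof.* See Appendix A.4.

## 5. Test Statistics

### 5.1 Wald-type Statistic

Let
$$Q_n=n(\hat p-p)^\top H^\top(H\hat VH^\top)^{-1}H(\hat p-p),$$
with $Q_n=\infty$ if the inverse does not exist. Under $H_0$ this is the Wald-type statistic. In general it is the pivot for confidence ellipsoids for $Hp$.

**Theorem 5.1.** For every model of Section 3,
$$\sup_x\big|P(Q_n\le x)-P(\chi_r^2\le x)\big|\le C\Big(\frac1{\sqrt N}+\frac{r^{3/2}}N\Big).\tag{6}$$

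*Proof.* See Appendix A.6.

**Theorem 5.2.** Let $r_1\ge1$ be an integer and $N_1\ge1$. The supremum of the left side of (6) over all models with $r\le r_1$ and $N\ge N_1$ is at least
$$c_0\min\{1,\ N_1^{-1/2}+r_1^{3/2}/N_1\}.$$

*Proof.* See Appendix A.7.

The chi-square approximation is therefore uniformly valid exactly when $r=o(N^{2/3})$. The normal approximation over convex sets is uniformly valid exactly when $r=o(N^{1/2})$.

### 5.2 ANOVA-type Statistic

The ANOVA-type test of [10] approximates the law of $n|H(\hat p-p)|^2$ by matching two moments. Theorem 4.2 gives an asymptotically exact calibration in growing dimension.

**Corollary 5.3.** Use (4), and let $\hat q_\alpha$ be the upper $\alpha$-quantile of the squared norm under $\mathcal N(0,H\hat VH^\top)$. If $r^2/N\to0$, then $P(n|H(\hat p-p)|^2>\hat q_\alpha)\to\alpha$.

*Proof.* Let $\Psi_0$ be the distribution function of the squared norm under $\mathcal N(0,HVH^\top)$. By Theorem 4.2, $\Psi_0(n|H(\hat p-p)|^2)$ is asymptotically uniform. By Theorem 4.4 and Pinsker's inequality, the total variation distance between the two normal laws tends to zero in probability. Hence $\Psi_0(\hat q_\alpha)\to1-\alpha$ in probability. ∎

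## 6. Extension to Clustered Data and Factorial Designs

Cui and Harrar leave multivariate factorial designs with incomplete clusters for future work. Suppose that $X_k$ is a cluster with a fixed number of dependent replicates on each $(g,l)$, all with marginal distribution $F_g^{(l)}$. This number may depend on $k$, $g$ and $l$.

Let $G_{gk}^{(l)}$ be the normalized empirical distribution function of these replicates. Choose any nonrandom weights $w_{gk}^{(l)}\ge0$ that sum to one over $k$ and vanish when there is no replicate. Put $m_l=1/\max_{g,k}w_{gk}^{(l)}$.

**Theorem 6.1.** In this model, with the estimator (4), Proposition 3.1, Theorems 4.1, 4.2, 4.4 and 5.1, and Corollary 5.3 remain true.

*Proof.* Apart from the comparison of (4) with (5), their proofs use only independence of the $X_k$ and (1). ∎

Designs with $a$ groups are included. Let $l$ run over all triples consisting of a variable and two groups. The unweighted relative effects $a^{-1}\sum_{g'}[F_{g'},F_g]$, and all factorial contrasts of them, then have the form $Hp$. The matrix $V$ is singular in this case, which our results allow.

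## 7. Discussion

One quantity, $N$, accounts for unequal sample sizes, missing values and nearly degenerate covariance matrices. Together with $r$, it determines the worst-case accuracy of both approximations.

Our optimality statements concern the worst case, and a particular distribution may be approximated better. The term $N^{-1/2}$ in (6) is shown to be necessary by an example with $r=1$, and we do not claim that it is necessary for each larger $r$. We have not evaluated the constants.

The exponent of $r$ in Theorem 4.2 relies on the preprint [25]. With the published bound of [19] in its place, the same proof gives $Cr^{7/4}/\sqrt N$. Theorem 5.1 and the lower bounds do not need [25].

## References

1. K. Ball, The reverse isoperimetric problem for Gaussian measure, *Discrete Comput. Geom.* 10 (1993) 411–420.
2. V. Bentkus, A Lyapunov-type bound in $\mathbb R^d$, *Theory Probab. Appl.* 49 (2005) 311–323.
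3. J. Bourgain, Walsh subspaces of $L^p$-product spaces, *Séminaire d'Analyse Fonctionnelle* 1979–1980, École Polytechnique.
4. E. Brunner, U. Munzel, The nonparametric Behrens–Fisher problem: asymptotic theory and a small-sample approximation, *Biom. J.* 42 (2000) 17–25.
5. E. Brunner, U. Munzel, M. L. Puri, The multivariate nonparametric Behrens–Fisher problem, *J. Statist. Plann. Inference* 108 (2002) 37–53.
6. Z.-J. Cai, J.-C. Yang, Z.-S. Zhang, Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance, arXiv:2610.10022.
7. N. Chakraborty, S. Das, Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of $U$-statistics, arXiv:2608.25463.
8. S. Chatterjee, A new method of normal approximation, *Ann. Probab.* 36 (2008) 1584–1610.
9. X. Chen, Gaussian and bootstrap approximations for high-dimensional U-statistics and their applications, *Ann. Statist.* 46 (2018) 642–678.
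10. Y. Cui, S. W. Harrar, Nonparametric methods for complex multivariate data: asymptotics and small sample approximations, arXiv:2112.00106.
11. V. H. de la Peña, E. Giné, *Decoupling*, Springer, 1999.
12. D. Dobler, J.-T. Kuhn, L. Amro, P. Sattler, Quasi-randomization inference for multivariate Mann–Whitney effects: potential finite-sample validity and random missingness, arXiv:2609.07435.
13. C. Döbler, G. Peccati, The Gamma Stein equation and noncentral de Jong theorems, *Bernoulli* 24 (2018) 3384–3421.
14. Y. He, B. Meng, Z. Zeng, G. Xu, On the phase transition of Wilks' phenomenon, *Biometrika* 108 (2021) 741–748.
15. F. Konietschke, S. W. Harrar, K. Lange, E. Brunner, Ranking procedures for matched pairs with missing data, *Comput. Statist. Data Anal.* 56 (2012) 1090–1102.
16. Y. Li, G. Pan, W. Zhou, When is Hotelling's $T^2$ asymptotically $F$-distributed?, arXiv:2610.12903.
17. S.-H. Liu, Q.-M. Shao, H. Shi, J.-Y. Xu, Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method, arXiv:2611.08074.
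18. G. M. Pan, W. Zhou, Central limit theorem for Hotelling's $T^2$ statistic under large dimension, *Ann. Appl. Probab.* 21 (2011) 1860–1910.
19. M. Raič, A multivariate Berry–Esseen theorem with explicit constants, *Bernoulli* 25 (2019) 2824–2853.
20. K. Rubarth, M. Pauly, F. Konietschke, Ranking procedures for repeated measures designs with missing data, *Stat. Methods Med. Res.* 31 (2022) 105–118.
21. K. Rubarth, P. Sattler, H. G. Zimmermann, F. Konietschke, Estimation and testing of Wilcoxon–Mann–Whitney effects in factorial clustered data designs, *Symmetry* 14 (2022) 244.
22. Q.-M. Shao, Z.-S. Zhang, Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs, *Ann. Probab.* 47 (2019) 61–108.
23. Q.-M. Shao, Z.-S. Zhang, Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms, *Bernoulli* 28 (2022) 1548–1576.
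24. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012) 389–434.
25. M. Zhilova, Sharp and explicit Berry–Esseen inequalities over convex sets, arXiv:2611.13106.

## Appendix

### A.1 Notation and Moment Inequalities

Put $\delta=r/N$ and $\|T\|_t=(E|T|^t)^{1/t}$. We write $T=\mathcal O(a)$ if $\|T\|_t\le C_ta$ for every $t\ge2$, where $C_t$ depends only on $t$. Such bounds can be multiplied by Hölder's inequality and summed by Minkowski's inequality. The symbol $\sum^*$ denotes a sum over distinct indices.

Let $E_i$ integrate out $X_i$, and let $D_iT=T-E_iT$. Let $(X_i')$ be an independent copy of the sample, and let $E'$ integrate it out. Let $T^{(i)}$ be $T$ with $X_i$ replaced by $X_i'$, and put $\nabla_iT=T-T^{(i)}$. A *polynomial of degree at most $q$* is a finite sum of bounded functions, each depending on at most $q$ of the $X_i$.

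The following inequalities are of a classical type [3, 11]. We include short proofs.

**Lemma A.1.** Let $t\ge2$.

(a) Let $s\le3$, and let $h_{i_1\dots i_s}$ be bounded vector-valued functions of $X_{i_1},\dots,X_{i_s}$. Then
$$\Big\|\sum\nolimits^*D_{i_1}\cdots D_{i_s}h_{i_1\dots i_s}\Big\|_t\le C_t\Big\|\Big(\sum\nolimits^*|h_{i_1\dots i_s}|^2\Big)^{1/2}\Big\|_t.$$

(b) If $T$ is a real polynomial of degree at most $q$, then $\|(\sum_i(\nabla_iT)^2)^{1/2}\|_t\le4q^2\|T\|_t$.

*Proof.* (a) Assign the indices independently and uniformly to classes $I_1,\dots,I_s$. The sum equals $s^s$ times the average of its restriction to $I_1\times\dots\times I_s$. Fix the classes and symmetrize in one class at a time, conditionally on the others. This replaces each $D_i$ by an independent random sign, at the cost of a factor $2^s$. The Khintchine–Kahane inequality, applied $s$ times, finishes the proof.

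(b) Fix a set $J$. Replace each $X_i$, $i\in J$, by $X_i'$ independently with probability $u$, and average $T$ over these choices. The result is an ordinary polynomial in $u$ of degree at most $q$. Its $L^t$-norm is at most $\|T\|_t$ on $[0,1]$, and its derivative at zero is $-\sum_{i\in J}\nabla_iT$. Markov's inequality for polynomials and duality give $\|\sum_{i\in J}\nabla_iT\|_t\le2q^2\|T\|_t$. Hence $\|\sum_i\pm\nabla_iT\|_t\le4q^2\|T\|_t$ for all signs. Now average the $t$-th powers over the signs and use Jensen's inequality. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

Put $w_k^{(l)}=w_{1k}^{(l)}+w_{2k}^{(l)}$. By (1),
$$|\psi_k^{(l)}|,\ |\hat\psi_k^{(l)}|\le w_k^{(l)}\le2/m_l,\qquad\sum_k(w_k^{(l)})^2\le4/m_l.$$
Let $\xi_k=A\psi_k$ and $M_k=E\xi_k\xi_k^\top$. By (2),
$$\text{the }\xi_k\text{ are independent and centered},\qquad\sum_kM_k=I_r,\qquad|\xi_k|^2\le4\delta.\tag{7}$$
In particular, $\operatorname{tr}M_k\le4\delta$ and $\sum_kE|\xi_k|^4\le4r\delta$. Since $N\le m_l$, the numbers $a_{jk}^2=\delta\sum_l\pi_l(m_lw_j^{(l)}w_k^{(l)})^2$ satisfy
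$$\sum_{j,k}a_{jk}^2\le16\delta,\qquad\sum_ka_{kk}^2\le16\delta/N.\tag{8}$$

Write $R=\sum_{j,k}R_{jk}$, where
$$R_{jk}^{(l)}=w_{1j}^{(l)}w_{2k}^{(l)}\,[G_{1j}^{(l)}-F_1^{(l)},G_{2k}^{(l)}-F_2^{(l)}].$$
The bracket is at most 2 in absolute value, and $E_jR_{jk}=E_kR_{jk}=0$ for $j\ne k$. The diagonal terms contribute at most $2/m_l$ to $|R^{(l)}|$. By Lemma A.1(a), the others contribute $\mathcal O(1/m_l)$. Put $\rho=AR=W-S$ and $\rho_{jk}=AR_{jk}$. Then (2) gives
$$R^{(l)}=\mathcal O(1/m_l),\qquad\rho=\mathcal O(\sqrt\delta),\qquad|\rho_{jk}|\le2a_{jk},\qquad\Big|\sum_k\rho_{kk}\Big|\le2\sqrt\delta.\tag{9}$$
This proves Theorem 4.1.

We next use two known results.

* For independent centered vectors $\zeta_k$ with total covariance $I_r$, we have $d_{\mathcal C}(\sum_k\zeta_k,\mathcal N(0,I_r))\le17(\sum_kE|\zeta_k|^4)^{1/2}$ [25, Theorem 1.1]. For $r\le4$ this also follows, with another constant, from the bound $(42r^{1/4}+16)\sum_kE|\zeta_k|^3$ of [19].
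* For convex $\mathcal K\subset\mathbb R^r$, the set $\{x:\operatorname{dist}(x,\partial\mathcal K)\le u\}$ has standard normal measure at most $Cr^{1/4}u$ [1, 19].

**Lemma A.2.** Let $T$ be a vector-valued polynomial of degree at most 6. If $|W'-S|\le|T|$ on an event $\Omega_0$, then
$$d_{\mathcal C}(W',\mathcal N(0,I_r))\le C\big(\sqrt{r\delta}+r^{1/4}\|T\|_2\big)+P(\Omega_0^c).$$

*Proof.* We may assume $4r\delta\le14^{-2}$. Assign the subjects at random to seven classes $I_a$, as is done with two classes in [25, Lemma 2.2]. The mean of $\sum_a|\sum_{k\in I_a}M_k-I_r/7|^2$ is at most $\sum_k|M_k|^2\le4r\delta$. So we can fix classes with $\sum_{k\in I_a}M_k\succeq I_r/14$ for all $a$.

Each component of the Hoeffding decomposition of $T$ involves at most six subjects, and so misses some class. Group the components by the first class they miss. This gives $T=\sum_{a=1}^7T_a$, where $T_a$ does not depend on the subjects in $I_a$. By orthogonality, $\|T_a\|_2\le\|T\|_2$.

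Let $\mathcal K$ be convex. If $\Omega_0$ occurs and exactly one of $W'$ and $S$ lies in $\mathcal K$, then $\operatorname{dist}(S,\partial\mathcal K)\le7|T_a|$ for some $a$. Condition on the subjects outside $I_a$, which fixes $T_a$. A neighbourhood of $\partial\mathcal K$ of fixed width is a difference of two nested convex sets. Apply the two quoted results to the standardized sum over $I_a$. They bound the conditional probability of this event by $C(\sqrt{r\delta}+r^{1/4}|T_a|)$. Take expectations, sum over $a$, and apply the first quoted result to $S$. ∎

Theorem 4.2 follows by taking $W'=W$ and $T=\rho$, since $d_{\mathcal C}$ is affine invariant. ∎

### A.3 Estimates for the Linear Part

In Sections A.3–A.6 we assume $r^{3/2}\le N$, that is,
$$\delta\le r^{-1/2}.\tag{10}$$
Otherwise (6) is trivial. Sections A.3 and A.5 use only (7) and (10). Put
$$M=\sum_k\xi_k\xi_k^\top,\qquad\Delta_k=\xi_k\xi_k^\top-M_k,\qquad\Delta=M-I_r,$$
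$$U_2=\sum\nolimits^*\langle\xi_i,\xi_j\rangle,\qquad U_3=\sum\nolimits^*\xi_i^\top\Delta_k\xi_j.$$
Thus $|S|^2=r+U_2+\operatorname{tr}\Delta$.

We have $\|\Delta_k\|_{\rm op}\le4\delta$ and $\sum_kE\Delta_k^2\preceq4\delta I_r$. The matrix Bernstein inequality [24, Theorem 1.4] therefore gives
$$P(\|\Delta\|_{\rm op}\ge x)\le2r\exp\{-x^2/(8\delta(1+x/3))\}.$$
Since $r\le\delta^{-2}$, it follows that
$$\|M\|_{\rm op}=\mathcal O(1),\qquad P(\|\Delta\|_{\rm op}>\tfrac14)\le C\delta.\tag{11}$$

The sums of squares in Lemma A.1(a) will be bounded by means of
$$\sum_j\langle u,\xi_j\rangle^2\le\|M\|_{\rm op}|u|^2,\qquad\sum_k|\xi_k|^2=\mathcal O(r),\qquad\sum_k\big(|\xi_k|^4+|\Delta_k|^2\big)=\mathcal O(r\delta).$$
For nonrandom $u$, this yields
$$S,\,U_2=\mathcal O(\sqrt r),\qquad\Delta,\,\operatorname{tr}\Delta,\,U_3=\mathcal O(\sqrt{r\delta}),\qquad\langle u,S\rangle,\,\langle u,S-\xi_i\rangle=\mathcal O(|u|).\tag{12}$$

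If $u_k$ is a scalar or vector function of $X_k$, the Cauchy–Schwarz inequality and $\sum_kM_k=I_r$ give, column by column,
$$\Big|\sum_kE[\xi_ku_k^\top]\Big|^2\le\sum_kE|u_k|^2.\tag{13}$$
Let $b_k=E|\xi_k|^2\xi_k=E\Delta_k\xi_k$ and $b=\sum_kb_k$. Then $|b_k|\le8\delta^{3/2}$, and $|b|^2\le4r\delta$ by (13). Lemma A.1(a) now gives
$$\Delta S=\sum\nolimits^*\Delta_i\xi_j+b+\mathcal O(\sqrt r\,\delta)=\mathcal O(\sqrt{r\delta}).\tag{14}$$

From here on, $L$ denotes a centered real polynomial of degree at most one that is $\mathcal O(\sqrt{r\delta})$. It may change from line to line. Examples are $\operatorname{tr}\Delta$ and $\langle b,S\rangle$.

**Lemma A.3.** Let $v=\sum^*v_{ij}(X_i,X_j)$, where $E_iv_{ij}=E_jv_{ij}=0$ and $\sum^*|v_{ij}|^2=\mathcal O(s^2)$. Put $\Lambda(v)=\sum^*E_i\langle\xi_i,v_{ij}+v_{ji}\rangle$. Then
$$\langle S,v\rangle=\sum\nolimits^*\langle\xi_k,v_{ij}\rangle+\Lambda(v)+\mathcal O(\sqrt\delta\,s)=\Lambda(v)+\mathcal O(s).$$
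Moreover, $\Lambda(v)$ is centered, has degree at most one, and is $\mathcal O(\sqrt r\,s)$.

*Proof.* The terms of $\langle S,v\rangle$ with $k\in\{i,j\}$ add up to $\Lambda(v)+\sum^*D_iD_j\langle\xi_i+\xi_j,v_{ij}\rangle$. By Lemma A.1(a), this last sum is $\mathcal O(\sqrt\delta s)$, while $v$ and the triple sum are $\mathcal O(s)$. The bound on $\Lambda(v)$ follows from $|\langle S,v\rangle|\le|S||v|$. ∎

For $v=\sum^*\Delta_i\xi_j$ we have $s=\sqrt{r\delta}$, and the triple sum is $U_3$. Here Lemma A.1(a) gives a better bound on $\Lambda$:
$$\Lambda\Big(\sum\nolimits^*\Delta_i\xi_j\Big)=\sum_j\langle b-b_j,\xi_j\rangle+\sum_jD_j\big(\xi_j^\top(I_r-M_j)\xi_j\big)=\mathcal O(\sqrt{r\delta}).\tag{15}$$
Together with (14), this shows that
$$S^\top\Delta S=U_3+L+\mathcal O(r\delta).\tag{16}$$

### A.4 Proof of Theorem 4.4

Let $\hat M=A\hat\Sigma A^\top$ and $\hat\Delta=\hat M-I_r$. We show that
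$$\hat\Delta=\Delta+B+\mathcal O(\delta),\qquad B=\sum_jB_j,\qquad\sum_j\sup|B_j|^2\le C\delta,\tag{17}$$
where $B_j$ is a centered symmetric matrix depending only on $X_j$. Then $B=\mathcal O(\sqrt\delta)$, and the theorem follows from (11), (12) and Chebyshev's inequality.

*The estimator (4).* Fix $l$ and omit it from the superscripts. By (3),
$$\hat\psi_k-\psi_k=\sum_j\gamma_{kj}-w_kR,$$
$$\gamma_{kj}=w_{1k}w_{2j}[G_{1k},G_{2j}-F_2]+w_{2k}w_{1j}[G_{1j}-F_1,G_{2k}]-w_k\psi_j.$$
Here $|\gamma_{kj}|\le2w_kw_j$, and $E_j\gamma_{kj}=0$ for $j\ne k$. Conditioning on $X_k$ shows that $\sum_{j\ne k}\gamma_{kj}=\mathcal O(w_km_l^{-1/2})$. By (9), $\gamma_{kk}-w_kR=\mathcal O(w_k/m_l)$. In particular,
$$\sum_km_l^2\big(\hat\psi_k^{(l)}-\psi_k^{(l)}\big)^2=\mathcal O(1).\tag{18}$$

Return to vectors, and write $e_k=A(\hat\psi_k-\psi_k)=\sum_{j\ne k}e_{kj}+e_k'$ with $e_{kj}=A\gamma_{kj}$. By (2) and $N\le m_l$,
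$$|e_{kj}|\le2a_{jk},\qquad\sum_k|e_k|^2=\mathcal O(\delta),\qquad\sum_k|e_k'|^2=\mathcal O(\delta/N).$$
Expand $\hat M=\sum_k(\xi_k+e_k)(\xi_k+e_k)^\top$. We have $\sum_ke_ke_k^\top=\mathcal O(\delta)$. By the Cauchy–Schwarz inequality, $\sum_k\xi_ke_k'^\top=\mathcal O(\sqrt{r\delta/N})=\mathcal O(\delta)$. The remaining cross term is
$$\sum\nolimits^*\xi_ke_{kj}^\top=\sum\nolimits^*D_kD_j(\xi_ke_{kj}^\top)+\sum_jB_j',\qquad B_j'=\sum_{k\ne j}E_k[\xi_ke_{kj}^\top].$$
The first sum on the right is $\mathcal O(\delta)$ by Lemma A.1(a) and (8). Applying (13) conditionally on $X_j$ gives $|B_j'|^2\le4\sum_ka_{jk}^2$. So (17) holds with $B_j=B_j'+B_j'^\top$.

*The estimator (5).* Put $x_k=m_l\hat\psi_k^{(l)}$ and $y_k=m_{l'}\hat\psi_k^{(l')}$, so that $|x_k|,|y_k|\le2$. By (18) and Lemma A.1(a), the sum of the $x_k$ or of the $y_k$ over any fixed set $J$ is $\mathcal O(|J|^{1/2})$. For a cell $J$, both permitted choices of the means therefore give $\bar x,\bar y=\mathcal O(|J|^{-1/2})$. Hence
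$$\frac{|J|}{|J|-1}\sum_{k\in J}(x_k-\bar x)(y_k-\bar y)=\sum_{k\in J}x_ky_k+\mathcal O(1).$$
A cell with one subject contributes at most 4 in absolute value to $\sum_kx_ky_k$. Thus the difference $\Theta$ between (5) and (4) has entries $\Theta_{ll'}=\mathcal O(1/(m_lm_{l'}))$. Applying (2) to columns and then to rows gives
$$|A\Theta A^\top|^2\le\delta^2\sum_{l,l'}\pi_l\pi_{l'}m_l^2m_{l'}^2\Theta_{ll'}^2=\mathcal O(\delta^2).$$
So (17) holds for (5) as well. ∎

### A.5 A Chi-Square Approximation

For real polynomials of degree at most 12, define
$$\Gamma(T,T')=\tfrac12\sum_iE'[\nabla_iT\,\nabla_iT']=\tfrac12\sum_i\big(D_iT\,D_iT'+E_i[D_iT\,D_iT']\big).$$
Lemma A.1(b) gives
$$\|\Gamma(T,T')\|_t\le C\|T\|_{2t}\|T'\|_{2t}.\tag{19}$$
For $\Gamma(U_2,L)$ and $\Gamma(U_2,U_3)$ this yields only $\mathcal O(r\sqrt\delta)$. The sharp rate requires the following improvement.

**Lemma A.4.** Each of $\frac12\Gamma(U_2,U_2)-2(r+U_2)$, $\Gamma(U_2,L)$ and $\Gamma(U_2,U_3)$ is $\mathcal O(\sqrt{r\delta}+r\delta)$.

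*Proof.* Since $D_iU_2=2\langle\xi_i,S-\xi_i\rangle$,
$$\tfrac12\Gamma(U_2,U_2)=\sum_i(S-\xi_i)^\top(\xi_i\xi_i^\top+M_i)(S-\xi_i).$$
Lemma A.1(a) gives $\sum_i(\xi_i\xi_i^\top+M_i)\xi_i=b+\mathcal O(\sqrt r\delta)$. So the right side equals $2|S|^2+S^\top\Delta S-2\langle b,S\rangle+\mathcal O(r\delta)$. The first claim follows from (12) and (16).

Now let $T$ be $L$ or $U_3$, and put $v_T=\sum_iE_i[\xi_iD_iT]$. Then
$$\Gamma(U_2,T)=2\langle S,v_T\rangle+\Big\langle S,\sum_iD_i(\xi_iD_iT)\Big\rangle-\sum_i\big\langle\xi_i,\ \xi_iD_iT+E_i[\xi_iD_iT]\big\rangle.$$
The last sum is at most $4\{\delta\,\Gamma(T,T)\sum_i|\xi_i|^2\}^{1/2}=\mathcal O(r\delta)$ in absolute value.

The vector $\sum_iD_i(\xi_iD_iT)$ is $\mathcal O(\sqrt r\delta)$ by Lemma A.1(a). For $T=L$ this uses $\sum_i(D_iL)^2\le2\Gamma(L,L)$. For $T=U_3$ it uses that the vector equals $\sum^*D_iD_jD_k[(\xi_i+\xi_j+\xi_k)\,\xi_i^\top\Delta_k\xi_j]$. So the middle term is also $\mathcal O(r\delta)$.

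It remains to bound $\langle S,v_T\rangle$. The vector $v_L$ is nonrandom, and $|v_L|\le\|L\|_2$ by (13). So (12) settles the case $T=L$.

For $U_3$, define the nonrandom bilinear maps $\tau_k(x,y)=E[\xi_k\langle\xi_k,x\rangle\langle\xi_k,y\rangle]$ and $\tau=\sum_k\tau_k$. Then
$$v_{U_3}=2\sum\nolimits^*(I_r-M_i-M_j)\Delta_i\xi_j+\sum\nolimits^*(\tau-\tau_i-\tau_j)(\xi_i,\xi_j).$$
We have $\|M_i\|_{\rm op}\le4\delta$ and $|\tau_i(\xi_i,\xi_j)|^2\le64\delta^3\xi_j^\top M_i\xi_j$. Hence Lemma A.1(a) gives
$$v_{U_3}=2\sum\nolimits^*\Delta_i\xi_j+v+\mathcal O(\sqrt r\,\delta^{3/2}),\qquad v=\sum\nolimits^*\tau(\xi_i,\xi_j).$$
The inner product of $S$ with the first sum is $\mathcal O(\sqrt{r\delta})$, by Lemma A.3 and (15).

For $v$, inequality (13) gives $\sum^*|\tau(\xi_i,\xi_j)|^2\le\|M\|_{\rm op}^2\sum_kE|\xi_k|^4=\mathcal O(r\delta)$. Also
$$\Lambda(v)=2\sum_j\langle b-b_j',\xi_j\rangle,\qquad b_j'=\sum_kE[(\xi_k^\top M_j\xi_k)\xi_k],$$
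and $|b_j'|^2\le16\delta^2\operatorname{tr}M_j\le64\delta^3$ by (13). Thus $\Lambda(v)=\mathcal O(\sqrt{r\delta})$, and Lemma A.3 gives $\langle S,v\rangle=\mathcal O(\sqrt{r\delta})$. ∎

**Proposition A.5.** Let $r\ge5$ and $\theta\in\{0,1\}$. Let $Y=r+U_2+L-\theta U_3+Z$, where $Z$ is a polynomial of degree at most 12. With $\Psi$ the distribution function of $\chi_r^2$,
$$\kappa:=\sup_z|P(Y\le z)-\Psi(z)|\le C\epsilon,\qquad\epsilon=\sqrt{\delta/r}+\delta+\|Z\|_4/\sqrt r.$$

The proof uses Stein's method with resampling of single coordinates [8, 13]. The monotonicity argument in Step 2 is adapted from Shao and Zhang [22].

*Proof.* We may assume $\epsilon\le1$ and $\kappa>0$.

*Step 1: the Stein equation.* Define
$$f_-(x)=\tfrac12\int_0^1s^{r/2-1}e^{x(1-s)/2}\,ds\quad(x\in\mathbb R),\qquad f_+(x)=\tfrac12\int_1^\infty s^{r/2-1}e^{x(1-s)/2}\,ds\quad(x>0).$$
Both are positive and convex, $f_-$ increases and $f_+$ decreases. They satisfy $2xf_\mp'+(r-x)f_\mp=\pm1$, and $\Psi=f_-/(f_-+f_+)$ on $(0,\infty)$.

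Fix $z>0$. Let $f=(1-\Psi(z))f_-$ on $(-\infty,z]$ and $f=\Psi(z)f_+$ on $(z,\infty)$. Then $f$ is continuous, and with $f'$ its left derivative,
$$2xf'(x)-(x-r)f(x)=1\{x\le z\}-\Psi(z)\qquad(x\in\mathbb R).\tag{20}$$
By monotonicity and Stirling's formula, $0\le f\le f(z)\le f_-(r)+f_+(r)\le C/\sqrt r$.

The derivative $f'$ increases on each side of $z$. At $z$ it jumps down by $1/(2z)$, from a positive to a negative value. Hence $|f'|\le1/(2z)$. In particular $\Psi(z)|f_+'(z)|\le1/(2z)$ for every $z>0$. For $x>z$ this gives $|f'(x)|\le\Psi(x)|f_+'(x)|\le1/(2x)$.

It follows that $\omega(x)=f'(x)-z^{-1}1\{x\le z\}$ is nondecreasing, and
$$|f'(x)-f'(y)|\le|\omega(x)-\omega(y)|,\qquad|f'(x)|,\ |\omega(x)|\le1/\max(x,z).\tag{21}$$

*Step 2: summation by parts.* Put $Y_0=U_2/2+L-\theta U_3/3$, so that $\sum_iD_iY_0=Y-r-Z$. Exchanging $X_i$ and $X_i'$ shows that
$$E[(Y-r-Z)f(Y)]=\tfrac12\sum_iE[\nabla_iY_0\,\nabla_if(Y)].$$
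By (21), $|\nabla_if(Y)-f'(Y)\nabla_iY|\le\nabla_iY\,\nabla_i\omega(Y)$. Let $u_i=E'[\,|\nabla_iY_0|\,\nabla_iY\,]$. The same exchange gives $E_iu_i=0$ and
$$\tfrac12\sum_iE\big[|\nabla_iY_0|\,\nabla_iY\,\nabla_i\omega(Y)\big]=E\Big[\omega(Y)\sum_iu_i\Big].$$
Insert these relations into (20) to obtain
$$|P(Y\le z)-\Psi(z)|\le\Big\|\frac1{\max(Y,z)}\Big\|_2\Big(\|\Gamma(Y_0,Y)-2Y\|_2+\Big\|\sum_iu_i\Big\|_2\Big)+C\epsilon.\tag{22}$$

*Step 3: the two norms in the bracket.* Expand $\Gamma(Y_0,Y)$ bilinearly. Use Lemma A.4 for the terms that pair $U_2$ with $U_2$, $L$ or $U_3$, and use (19) for the others. This gives
$$\|\Gamma(Y_0,Y)-2Y\|_2\le C\big(\sqrt{r\delta}+r\delta+\sqrt r\|Z\|_4\big)=Cr\epsilon.$$

The $D_i$ are commuting orthogonal projections and $D_iu_i=u_i$. Therefore $Eu_iu_j=E[D_ju_i\,D_iu_j]$, and $E(\sum_iu_i)^2\le\sum_{i,j}E(D_ju_i)^2$.

Fix $i$, and regard $T_0=\nabla_iY_0$ and $T=\nabla_iY$ as polynomials in $X_1,\dots,X_n,X_i'$. With differences formed from a fresh copy,
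$$|\nabla_j(|T_0|T)|\le|\nabla_jT_0|\,|T|+|T_0^{(j)}|\,|\nabla_jT|.$$
Jensen's inequality, exchangeability and Lemma A.1(b) now give
$$\sum_jE(D_ju_i)^2\le E\Big[T^2\sum_j(\nabla_jT_0)^2+T_0^2\sum_j(\nabla_jT)^2\Big]\le C\|\nabla_iY_0\|_4^2\,\|\nabla_iY\|_4^2.$$
By (12), conditionally on $\xi_i$, we have $\sum_i\|\nabla_iU_2\|_4^4\le C\sum_iE|\xi_i|^4\le Cr\delta$. For $T'\in\{L,U_3,Z\}$, Lemma A.1(b) gives $\sum_i\|\nabla_iT'\|_4^4\le C\|T'\|_4^4$. Hence
$$\Big\|\sum_iu_i\Big\|_2\le C\big(\sqrt{r\delta}+r\delta+\|Z\|_4^2\big)\le Cr\epsilon.$$

*Step 4: conclusion.* The function $\max(x,z)^{-2}$ is monotone in $x$, with values in $(0,z^{-2}]$. Also $E(\chi_r^2)^{-2}=1/((r-2)(r-4))\le9/r^2$. Therefore
$$E\max(Y,z)^{-2}\le9/r^2+\kappa/z^2.$$
Let $z_0=r\sqrt\kappa/6$. For $z\ge z_0$, the right side of (22) is at most $C\epsilon$. For $z<z_0$, both $P(Y\le z)$ and $\Psi(z)$ lie in $[0,\Psi(z_0)+C\epsilon]$. Markov's inequality gives $\Psi(z_0)\le9z_0^2/r^2=\kappa/4$. Thus $\kappa\le\kappa/4+C\epsilon$. ∎

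### A.6 Proof of Theorem 5.1

We have $Q_n=W^\top\hat M^{-1}W$, where $W$ and $\hat\Delta$ are polynomials of degree at most 2 and 4. By (9), (12), (14) and (17),
$$\hat\Delta S,\ \hat\Delta W=\mathcal O(\sqrt{r\delta}).\tag{23}$$
Let $\Omega_0=\{\|\hat\Delta\|_{\rm op}\le\frac12\}$. By Theorem 4.4, $P(\Omega_0^c)\le C\delta$.

Suppose first that $r\le4$. On $\Omega_0$ we have $Q_n=|W'|^2$, where
$$W'=\hat M^{-1/2}W=W-\hat M^{-1/2}(I_r+\hat M^{1/2})^{-1}\hat\Delta W.$$
Hence $|W'-S|\le|\rho|+|\hat\Delta W|$ on $\Omega_0$. Lemma A.2 with $T=\sqrt2\,(\rho,\hat\Delta W)$, applied to balls, gives (6).

Now let $r\ge5$. The identity $\hat M^{-1}=I_r-\hat\Delta+\hat\Delta\hat M^{-1}\hat\Delta$ shows that on $\Omega_0$,
$$Y_-\le Q_n\le Y_+,\qquad Y_-=|W|^2-W^\top\hat\Delta W,\qquad Y_+=Y_-+2|\hat\Delta W|^2.$$
Both bounds are polynomials of degree at most 12. By (9), (17) and (23),
$$Y_\pm=r+U_2+\operatorname{tr}\Delta-S^\top\Delta S+2\langle S,\rho\rangle-S^\top BS+\mathcal O(r\delta).$$

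The terms $\langle S,\rho\rangle$ and $S^\top BS$ come from the ranks. We show that they are linear up to a small error. By (8), (9), (17) and Lemma A.1(a),
$$\rho=\sum\nolimits^*\rho_{ij}+\sum_kE\rho_{kk}+\mathcal O(\sqrt{\delta/N}),\qquad BS=\sum\nolimits^*B_i\xi_j+\sum_kEB_k\xi_k+\mathcal O(\delta).$$
Lemma A.3 applies to both starred sums with $s=\sqrt\delta$. The two nonrandom vectors have lengths at most $2\sqrt\delta$ and $C\sqrt{r\delta}$. Taking inner products with $S$, we find that each of $\langle S,\rho\rangle$ and $S^\top BS$ has the form $L+\mathcal O(\sqrt\delta+\sqrt r\delta)$.

Together with (16), this gives
$$Y_\pm=r+U_2+L-U_3+Z_\pm,\qquad Z_\pm=\mathcal O(\sqrt\delta+r\delta).$$
By Proposition A.5, the distribution functions of $Y_-$ and $Y_+$ differ from $\Psi$ by at most $C(\sqrt{\delta/r}+\sqrt r\delta)$. Since $\delta=r/N$, this proves (6). ∎

### A.7 Proofs of the Lower Bounds

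**Theorem 4.3.** We use Example 2.2 with $\operatorname{Cov}(\eta_1)=4\lambda I_d$. Put $\nu=4n\lambda$, and let $K_0$ be a large absolute constant.

Suppose first that $\min(d/3,\sqrt\nu)<2K_0$. Take $\eta_1$ with i.i.d. coordinates. The first coordinate of $\sum_k\eta_k$ is integer-valued with variance $\nu$. By Chebyshev's inequality it has an atom of mass at least $c_0\min(1,\nu^{-1/2})$. A hyperplane is convex and has normal measure zero, so the bound follows in this case.

Otherwise let $K\ge K_0$ be the largest power of two not exceeding $\min(d/3,\sqrt\nu)$. As in the lower bound of [25], we collect the skewness of many directions in one test function with convex sublevel sets.

Let $s_1,\dots,s_K$ be the rows of a Hadamard matrix of order $K$. Take three independent variables:

- $J$ uniform on $\{1,\dots,K\}$;
- $\beta$ Bernoulli with mean $4\lambda$;
- $\zeta$ uniform on $\{z\in\{\pm1\}^3:z_1z_2z_3=1\}$.

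Let $\eta_1$ consist of $\beta\,\zeta\otimes s_J$ and $d-3K$ further independent centered coordinates of variance $4\lambda$. The variable $y=(\zeta_1+\zeta_2+\zeta_3)/\sqrt3$ has $Ey=0$, $Ey^2=1$ and $Ey^3>0$. Put $h=\sqrt{K/\nu}\le K^{-1/2}$. By orthogonality of the $s_j$, the vector $x$ with coordinates
$$x_j=h\sum_{k\le n}\beta_ky_k1\{J_k=j\},\qquad j\le K,$$
is a linear image of $\hat p-p$. Its covariance is $I_K$. Let $g\sim\mathcal N(0,I_K)$ and define
$$\varphi(u)=\log(1+e^{u-1}),\qquad\Phi(x)=K^{-1/2}\sum_j\big(\varphi(x_j)-E\varphi(g_1)\big),\qquad f=\sigma\circ\Phi,$$
where $\sigma$ is the logistic distribution function. The function $f$ takes values in $(0,1)$ and has convex sublevel sets. So $|Ef(x)-Ef(g)|$ is a lower bound for $d_{\mathcal C}$. All derivatives of $\varphi$ are bounded. Also $E\varphi'''(g_1)=E[g_1\varphi''(g_1)]>0$, because $\varphi''(u)>\varphi''(-u)$ for $u>0$.

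Let $\tilde x$ be the same sum taken over $n'$ subjects, where $n'$ is an independent Poisson$(n)$ variable. Given $n'$, one of $x,\tilde x$ is the other plus an independent centered vector $u$ with covariance $|n'-n|I_K/n$. The error in the first-order Taylor expansion of $f$ is $O(\langle\operatorname{grad}\Phi,u\rangle^2+K^{-1/2}|u|^2)$, and $|\operatorname{grad}\Phi|\le1$. Hence
$$|Ef(x)-Ef(\tilde x)|\le C\sqrt{K/n}\le Ch.$$

The coordinates of $\tilde x$ are independent and compound Poisson, with intensity $h^{-2}$ and jumps $hy$. For $0\le t\le1$, let $x(t)$ be such a vector with intensity $th^{-2}$, plus an independent $\mathcal N(0,(1-t)I_K)$ vector. Taylor expansion of the generator gives
$$\frac d{dt}Ef(x(t))=\frac{hEy^3}6\sum_jE\,\partial_j^3f(x(t))+O\Big(h^2\sum_j\sup|\partial_j^4f|\Big).$$
Here $\partial_j^3f=K^{-1/2}\sigma'(\Phi)\varphi'''(x_j)+O(K^{-1})$ and $\partial_j^4f=O(K^{-1/2})$.

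The same formula in one dimension shows that $E\varphi(x_j(t))$ and $E\varphi'''(x_j(t))$ are within $Ch$ of their normal values. By independence, $E\Phi(x(t))^2\le C$, so $E\sigma'(\Phi(x(t)))\ge c_0$. Likewise, $K^{-1}\sum_j\varphi'''(x_j(t))$ is within $CK^{-1/2}$ of $E\varphi'''(g_1)$ in $L^2$. Integrating over $t$ gives
$$Ef(x)-Ef(g)\ge h\sqrt K\,(c_0-CK^{-1/2}).$$
Since $h\sqrt K=K/\sqrt\nu$, the claim follows when $K_0$ is large. ∎

**Theorem 5.2.** In Example 2.2, take $n=\lceil4N_1\rceil$, $H=I_d$ and $\eta_k$ uniform on $\{\pm1\}^d$. Then $N\ge n/4\ge N_1$, $\xi_k=\eta_k/\sqrt n$ and $W=S$. Also
$$\hat M=\frac n{n_*}\Big(M-\frac{SS^\top}n\Big),$$
where $n_*=n$ for (4) and $n_*=n-1$ for (5). If $M$ is invertible, it follows that
$$Q_n=\frac{n_*Q_0}{n-Q_0},\qquad Q_0=S^\top M^{-1}S.$$

For $d=1$, the statistic $Q_n$ is a function of $\sum_k\eta_k$. It therefore has an atom of mass at least $c_0n^{-1/2}$, and the error is at least half that mass.

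Now take $d=\min(r_1,\lfloor n^{2/3}\rfloor)$. It remains to obtain an error of at least $c_0d^{3/2}/n$. By the case $d=1$, we may assume $d\ge C_1n^{1/3}$ for a large constant $C_1\ge5$.

Conditions (7) and (10) hold with $d/n$ in the role of $\delta$. So by (11), $M\succeq I_d/2$ outside an event of probability $Cd/n$. Write $\eta_k=\varepsilon_k\eta_k'$, with $\eta_k'$ uniform and independent random signs $\varepsilon_k$. Conditioning on the $\eta_k'$ fixes $M$.

When $M\succeq I_d/2$, the vectors $M^{-1/2}\xi_k$ conditionally satisfy (7), and their squared norms add up to $d$. For these vectors, $Q_0=d+U_2$. Proposition A.5 with $L=Z=0$ and $\theta=0$ shows that the conditional distribution function of $Q_0$ is within $C(n^{-1/2}+d/n)$ of that of $\chi_d^2$.

Finally, $Q_n\le d$ implies $Q_0\le nd/(n_*+d)\le d-d^2/(4n)$. We have $d^2/n\le\sqrt d$, and the $\chi_d^2$ density is at least $c_0/\sqrt d$ on $[d-\sqrt d/4,d]$. Hence
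$$P(\chi_d^2\le d)-P(Q_n\le d)\ge c_0\frac{d^{3/2}}n-C\Big(\frac1{\sqrt n}+\frac dn\Big).$$
For $C_1$ large, the first term is at least twice the second. ∎
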